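\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A uniform Parisi formula for isotropic Gaussian fields on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Crisanti--Sommers functional computes the expected maximum of every centered isotropic Gaussian field with continuous covariance on the sphere $S^n$, $n\ge2$, up to a factor $1\pm\eps$ and an additive error of $C(\eps)$ standard deviations of the field. The constant depends on neither the dimension nor the covariance. The same holds for the free energy, uniformly in the temperature. Thus the Parisi formula is asymptotically exact whenever the expected maximum is many standard deviations high, even in a fixed dimension. This gives an asymptotically sharp form of the Dudley--Fernique theorem on spheres. Applications include $p+s$ spin glasses with arbitrarily growing degrees, random spherical harmonics, and fractional Brownian fields.
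\end{abstract}

\maketitle

\section{Introduction and main results}

Let $n\ge 2$, let $S^n$ be the unit sphere of $\R^{n+1}$, and let $\mu$ be its uniform probability measure. A centered Gaussian field $X$ on $S^n$ is \emph{isotropic} if
\[
\E X(x)X(y)=\xi(x\cdot y).
\]
We always assume that $\xi$ is continuous, and we call it a covariance on $S^n$. By Schoenberg's theorem \cite{Sch}, the covariances on $S^n$ are the functions
\begin{equation}\label{eq:sch}
\xi=\sum_{\ell\ge0}c_\ell G_\ell,\qquad c_\ell\ge0,\quad \sum_\ell c_\ell<\infty,
\end{equation}
where $G_\ell$ is the Gegenbauer polynomial of degree $\ell$ for $S^n$, normalized by $G_\ell(1)=1$. Accordingly $X=\sum_\ell X_\ell$ is a sum of independent random spherical harmonics. We set
\[
p_\ell:=G_\ell'(1)=\frac{\ell(\ell+n-1)}{n}.
\]
For $\beta\in(0,\infty)$, the free energy and the ground state energy are
\[
F_{n,\beta}(\xi):=\frac1{n\beta}\,\E\log\int e^{\beta\sqrt n X}\,d\mu,
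\qquad
F_{n,\infty}(\xi):=\frac1{\sqrt n}\,\E\sup X .
\]
Here $\E\sup X\in[0,\infty]$ is the supremum of $\E\max_TX$ over finite sets $T$.

The spherical mixed $p$-spin models are the fields for which $\xi$ is a power series with nonnegative coefficients. For a \emph{fixed} mixture, such as the $p+s$ model $\xi(u)=\lambda u^p+(1-\lambda)u^s$, the Parisi formula gives the limit of $F_{n,\beta}(\xi)$ as $n\to\infty$. Auffinger and Zhou \cite{AZ} solved the resulting variational problem for the $p+s$ model at zero temperature. For $p>2$ its richest phases occur when $s$ is much larger than $p$, so that the field has two distinct length scales. For a general isotropic field, which may have any number of scales, the theorems of Dudley \cite{Du} and Fernique \cite{Fe} determine $\E\sup X$ only up to a constant factor.

In this paper we show that the Parisi formula removes that factor. It requires neither a fixed covariance, nor nonnegative Taylor coefficients, nor a large dimension.

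Let $\cK_\infty$ be the set of finite measures on $[0,1]$ of the form
\[
\nu(du)=\gamma(u)\mathbf 1_{[0,1)}(u)\,du+\Delta\delta_1(du),\qquad \gamma(u)=\rho([0,u]),
\]
where $\Delta\ge0$ and $\rho$ is a measure on $[0,1)$. For $\beta<\infty$, let $\cK_\beta$ be the subset where $\Delta=0$ and $\gamma\le\beta$. Put
\[
\cL(\xi,\nu):=\Delta\,\xi'(1)+\int\big(\xi(1)-\xi(u)\big)\rho(du),
\]
where $\xi'(1):=\sum c_\ell p_\ell\in[0,\infty]$ and $0\cdot\infty=0$. If $\xi$ is $C^1$, then $\cL(\xi,\nu)=\int\xi'\,d\nu$. With $1/\infty=0$, the Crisanti--Sommers functional \cite{CS} and its minimum are
\begin{gather*}
\cQ_\beta(\xi,\nu):=\frac12\bigg(\cL(\xi,\nu)+\int_0^1\Big(\frac1{\nu((u,1])}-\frac1{\beta(1-u)}\Big)du\bigg),\\
\cP_\beta(\xi):=\inf_{\nu\in\cK_\beta}\cQ_\beta(\xi,\nu).
\end{gather*}
These definitions also apply to the mixture with real degrees
\[
\xi^\circ(u):=\sum_{\ell\ge1}c_\ell u^{p_\ell},\qquad u\in[0,1].
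\]
Our main result is the following.

\begin{theorem}[Uniform Parisi formula]\label{thm:main}
For every $\eps\in(0,1)$ there is $C(\eps)<\infty$ such that, for all $n\ge2$, all $\beta\in(0,\infty]$ and all covariances $\xi$ on $S^n$,
\begin{equation}\label{eq:main}
(1-\eps)\cP_\beta(\xi)-C(\eps)\sqrt{\frac{\xi(1)}n}\;\le\;F_{n,\beta}(\xi)\;\le\;(1+\eps)\cP_\beta(\xi)+C(\eps)\sqrt{\frac{\xi(1)}n}.
\end{equation}
The same inequalities hold with $\cP_\beta(\xi^\circ)$ in place of $\cP_\beta(\xi)$.
\end{theorem}

At zero temperature, the additive error in $\E\sup X$ is $C(\eps)$ times the standard deviation of $X$ at one point. This has the following consequence.

\begin{corollary}\label{cor:DF}
For a nonconstant covariance $\xi$ on $S^n$, $n\ge2$, the quantity $\E\sup X$ is finite if and only if $\cP_\infty(\xi)$ is. Along any sequence of such fields with finite $\E\sup X$,
\[
\frac{\E\sup X}{\sqrt n\,\cP_\infty(\xi)}\longrightarrow1,
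\]
provided that $n\to\infty$ or that $\E\sup X/\sqrt{\xi(1)}\to\infty$.
\end{corollary}

\begin{remark}
The restriction $n\ge2$ is necessary; see Example \ref{ex:circle}. The Parisi formula for fixed polynomial mixtures is an input to our proof. We use it without a rate, so we obtain no explicit value for $C(\eps)$.
\end{remark}

We call a minimizer $\nu_P$ of $\cQ_\beta(\xi,\cdot)$ on $\cK_\beta$ a Parisi measure, and write $\rho_P$ for the associated measure on $[0,1)$. The next result shows that it describes how the energy is divided among the frequencies. Let $\langle\cdot\rangle$ be the average with respect to the Gibbs measure, which is proportional to $e^{\beta\sqrt nX}d\mu$. For $\beta=\infty$, let it be evaluation at a measurably chosen maximizer of $X$.

\begin{theorem}[Role of the Parisi measure]\label{thm:measure}
For every $\eps\in(0,1)$ there is $C(\eps)<\infty$ with the following property. Let $n\ge2$, $\beta\in(0,\infty]$, and let $\xi$ be a nonconstant polynomial covariance on $S^n$, of any degree. Then a Parisi measure exists, and every Parisi measure satisfies
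\[
\sum_{\ell\ge1}\Big|\frac{\E\langle X_\ell\rangle}{\sqrt n}-c_\ell\int G_\ell'\,d\nu_P\Big|\le\eps\,\cP_\beta(\xi)+C(\eps)\sqrt{\frac{\xi(1)}n}.
\]
If $\beta<\infty$, then $\mu_P:=\rho_P/\beta$ is a probability measure, and the left-hand side equals
\[
\beta\sum_{\ell\ge1}c_\ell\Big|\E\langle G_\ell(x^1\cdot x^2)\rangle-\int G_\ell\,d\mu_P\Big|,
\]
where $x^1,x^2$ are independent samples from the Gibbs measure.
\end{theorem}

We now return to the $p+s$ model. For real $p\ge1$, set $E_p:=\cP_\infty(u^p)$.

\begin{corollary}[Growing degrees]\label{cor:ps}
Let $1\le p<s$, $\lambda\in[0,1]$ and $\zeta(u)=\lambda u^p+(1-\lambda)u^s$.
\begin{enumerate}
\item[(i)] Suppose that $X$ has covariance $\zeta$, with $p,s$ integers, or that it has covariance $\lambda G_\ell+(1-\lambda)G_m$, with $p=p_\ell$ and $s=p_m$. Then $\E\max X=(1+o(1))\sqrt n\,\cP_\infty(\zeta)$ as $n\to\infty$, uniformly in $p,s,\lambda$.
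\item[(ii)] As $s\to\infty$ we have $E_s^2\sim\log s$ and, uniformly in $p$ and $\lambda$,
\[
\cP_\infty(\zeta)\sim
\begin{cases}
E_s,&\lambda\le E_p^2/E_s^2,\\[2pt]
\sqrt\lambda\,E_p+\sqrt{(1-\lambda)(E_s^2-E_p^2)},&\lambda\ge E_p^2/E_s^2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

In particular, the variational problem solved in \cite{AZ} gives the ground state energy however fast the degrees grow with the dimension.

We end this section by placing these results in the literature. For a fixed mixture, the formula of Crisanti and Sommers was proved by Talagrand \cite{Ta06} and Chen \cite{Che}. Its zero temperature form is due to Chen and Sen \cite{CSe} and to Jagannath and Tobasco \cite{JT}; Huang and Sellke \cite{HS} gave another approach. Zhou \cite{Zh} extended the analysis of \cite{AZ} to more terms. Fields with isotropic increments and a fixed correlator were studied in the limit of large dimension by Fyodorov and Sommers \cite{FS} and by Klimovsky \cite{Kl}.

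In a fixed dimension, sharp asymptotics have usually come from Derrida's random energy models, whose continuous version was solved by Bovier and Kurkova \cite{BK}. Fyodorov and Bouchaud \cite{FB} predicted that multiscale logarithmically correlated landscapes follow this solution in every finite dimension. Results of this kind were proved for particular fields by Arguin and Zindy \cite{AZi} and by Arguin and Ouimet \cite{AO}. For sup norms of random eigenfunctions, see \cite{BL,CH}. To our knowledge, Theorem \ref{thm:main} is the first asymptotically exact formula that is uniform over all isotropic fields on spheres of dimension at least two.

The proof compares both sides of \eqref{eq:main} with a continuous random energy model. The main point is that the additive error in this comparison is uniform in $n$ and $\beta$ and vanishes as the lowest frequency grows. This rests on estimates for Gegenbauer polynomials that hold in all dimensions and degrees. When $n$ is large, the low frequencies form an ordinary spin glass. A telescoping argument then finds a range of frequencies that can be discarded, across which the two contributions add. Widely separated degrees were used by Talagrand \cite{Ta00} to produce several levels of symmetry breaking, and comparison with a tree is a standard device for logarithmically correlated fields.

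\section{The frequency profile and examples}\label{sec:profile}

The constant mode affects neither $F_{n,\beta}$ nor $\cP_\beta$, so in the proofs we take $c_0=0$.

\begin{definition}[Profile]
Consider finitely many pairs $(c_\ell,p_\ell)$ with $c_\ell\ge0$ and $p_\ell\ge1$. Set
\[
h_\ell:=1+\log p_\ell,\qquad A(h):=\sum_{h_\ell\le h}c_\ell\quad(h\ge0).
\]
Let $\hat A$ be the least concave majorant of $A$ on $[0,\infty)$. The profile is the nonincreasing step function $a(h):=\hat A'(h+)^{1/2}$. We set
\[
\alpha:=a(0),\qquad \Gamma_\beta:=\int_0^\infty f_\beta(a(h))\,dh,
\]
where
\begin{equation}\label{eq:f}
f_\beta(a):=\inf_{0<y\le\beta}\frac12\Big(ya^2+\frac1y-\frac1\beta\Big)=
\begin{cases}\beta a^2/2,&a<1/\beta,\\ a-1/(2\beta),&a\ge1/\beta.\end{cases}
\end{equation}
\end{definition}

Up to normalization, $\Gamma_\beta$ is the free energy of the continuous random energy model \cite{BK}. Note that $0\le f_\beta(a(h))\le\alpha$ and
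\begin{equation}\label{eq:alpha}
\alpha^2=\sup_{h>0}\frac{A(h)}h\le\frac{\sum c_\ell}{\min h_\ell}.
\end{equation}
Let $0=b_0<\dots<b_m$ be the corners of $\hat A$, and let $a_1>\dots>a_m>0$ be the values of $a$ between them. Since $A=\hat A$ at the corners,
\[
V_k:=\sum_{b_{k-1}<h_\ell\le b_k}c_\ell=a_k^2(b_k-b_{k-1}).
\]
With $y_k:=\min(\beta,1/a_k)$, we have
\begin{equation}\label{eq:Gamma}
2\Gamma_\beta=\sum_ky_kV_k+\sum_k\big(a_k-1/\beta\big)_+(b_k-b_{k-1}).
\end{equation}
The following estimate is the first step toward Theorem \ref{thm:main}. Its proof does not use the Parisi formula.

\begin{theorem}\label{thm:high}
For every $\eps\in(0,1)$ there is $C(\eps)<\infty$ such that, for all $n\ge2$, all $\beta\in(0,\infty]$ and all polynomial covariances $\xi$ on $S^n$,
\[
|F_{n,\beta}(\xi)-\Gamma_\beta|\le\eps\,\Gamma_\beta+C(\eps)\,\alpha .
\]
\end{theorem}

\begin{example}[Spherical harmonics]
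By Theorem \ref{thm:main} and Corollary \ref{cor:ps}(ii), a Gaussian spherical harmonic of degree $\ell\ge1$ and unit variance on $S^n$, $n\geq 2$, satisfies
\[
\E\max X\sim\sqrt n\,E_{\ell(\ell+n-1)/n}\qquad\text{as }n+\ell\to\infty .
\]
\end{example}

\begin{example}[Fractional Brownian fields]\label{ex:fbm}
Let $H\in(0,1)$ and $n\ge2$. Let $B$ be a centered Gaussian field on $\R^{n+1}$ with $\E(B(x)-B(y))^2=|x-y|^{2H}$. Then
\[
\E\max_{S^n}B\sim\bigg(\frac nH\cdot\frac{(2-H)^{2-H}}{(2-2H)^{1-H}}\bigg)^{1/2}\qquad\text{as }\frac nH\to\infty .
\]
The computation is in Section \ref{sec:cons}.
\end{example}

\begin{example}[The circle]\label{ex:circle}
On $S^1$, take $\xi(\cos\theta)=m^{-1}\sum_{j=1}^m\cos(4j\theta)$. Then $\xi(0)=\xi(1)=1$. Choosing $\gamma$ constant and letting first $\gamma\to\infty$ and then $\Delta\to0$ gives $\cP_\infty(\xi)=0$. However, the expected maximum of this random trigonometric polynomial tends to infinity with $m$. So \eqref{eq:main} fails for $n=1$.
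\end{example}

Section \ref{sec:high} proves Theorem \ref{thm:high}. Section \ref{sec:func} proves the corresponding estimates for the functional. Section \ref{sec:main} combines them to prove Theorem \ref{thm:main}, and then derives the remaining statements.

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

\subsection{Gegenbauer polynomials}

\begin{definition}[Kernel]
A kernel of degree $p\ge1$ is a continuous function $d$ on $[0,1]$ with $d(0)=0$ and $d'(0)=p$, such that
\begin{equation}\label{eq:K}
\tfrac1{20}\min(1,pt)\le d(t)\le\min(2,pt),\qquad (d(t)-1)^2\le\frac8{\log(pt)}\quad\text{if }pt>1 .
\end{equation}
\end{definition}

The functions $\Lambda_p(t):=\min(1,pt)$ and $1-(1-t)^p$ are kernels of degree $p$. We also use the notation $\Lambda_p$ for $0<p<1$. Given $\eps\in(0,1)$, put $L=L(\eps):=\exp(8/\eps^2)$. By \eqref{eq:K}, every kernel satisfies $|d(t)-1|\le\eps$ when $pt\ge L$, and
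\begin{equation}\label{eq:sandwich}
(1-\eps)\Lambda_{p/(20L)}\le d\le(1+\eps)\Lambda_p+\mathbf 1_{[1/p,\,L/p)} .
\end{equation}

\begin{lemma}\label{lem:geg}
For $n\ge2$ and $\ell\ge1$, the function $d_\ell(t):=1-G_\ell(1-t)$ is a kernel of degree $p_\ell$. Moreover, $d_\ell\le(1+4/\sqrt{\log n})\Lambda_{p_\ell}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Write $G=G_\ell$, $p=p_\ell$ and $\omega=np$. We use three standard facts \cite{Sz}: $|G|\le1$ on $[-1,1]$; $G'/p$ is the normalized Gegenbauer polynomial of degree $\ell-1$ for $S^{n+2}$; and $f(\theta):=G(\cos\theta)$ solves
\begin{equation}\label{eq:ode}
f''+(n-1)\cot\theta\,f'+\omega f=0.
\end{equation}
The first two give $|G'|\le p$ and $|G''|\le p(\ell-1)(\ell+n)/(n+2)\le p^2$. Hence
\begin{equation}\label{eq:taylor}
pt-p^2t^2/2\le d_\ell(t)\le\min(2,pt).
\end{equation}
As in Sonin's method, consider $\cE:=f^2+f'^2/\omega$. We have $\cE(0)=1$ and $\cE'=-2(n-1)\cot\theta\,f'^2/\omega$, so $\cE$ is nonincreasing on $[0,\pi/2]$. If $\cos\theta=1-t$, then
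\begin{equation}\label{eq:kin}
\cE(\theta)\le G(1-t)^2+2pt/n .
\end{equation}
At $t=1/(4p)$, \eqref{eq:taylor} and \eqref{eq:kin} give $\cE\le(25/32)^2+1/4<(19/20)^2$. Thus $d_\ell\ge1/20$ on $[1/(4p),1]$. Together with \eqref{eq:taylor}, this proves the first part of \eqref{eq:K}.

Now let $pt>1$, and put $\theta_0=p^{-1/2}$ and $\theta_1=\sqrt t\le1$. Since $2\theta\cot\theta\ge1$ on $(0,1]$, the formula for $\cE'$ gives $\int_{\theta_0}^{\theta_1}f'^2/(\omega\theta)\le1$. Multiply \eqref{eq:ode} by $f/(\omega\theta)$ and integrate by parts:
\[
\int_{\theta_0}^{\theta_1}\frac{f^2}\theta=\int_{\theta_0}^{\theta_1}\frac{f'^2}{\omega\theta}-\Big[\frac{ff'}{\omega\theta}\Big]_{\theta_0}^{\theta_1}-\int_{\theta_0}^{\theta_1}ff'w,
\qquad w(\theta):=\frac{1+(n-1)\theta\cot\theta}{\omega\theta^2}.
\]
The boundary term has absolute value at most $1$, because $|ff'|\le\sqrt\omega/2$. The function $w$ is positive, decreasing and at most $1$ on $[\theta_0,\theta_1]$. By the second mean value theorem, the last integral has absolute value at most $1/2$. Therefore $\int_{\theta_0}^{\theta_1}\cE/\theta\le4$, and monotonicity gives $\cE(\theta_1)\le8/\log(pt)$. Since $\theta_1\le\arccos(1-t)\le\pi/2$, we obtain
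\begin{equation}\label{eq:decay}
G(1-t)^2\le\cE(\arccos(1-t))\le8/\log(pt).
\end{equation}

For the last assertion, we may suppose that $G$ has a zero in $[0,1]$. Let $1-t_0$ be the largest one. At the corresponding angle $\cE\le16/\log n$: this follows from \eqref{eq:kin} if $pt_0\le\sqrt n$, and from \eqref{eq:decay} otherwise. By monotonicity, $G\ge-4/\sqrt{\log n}$ on $[0,1]$. Combine this with $d_\ell(t)\le pt$.
\end{proof}

\subsection{Comparison inequalities}

We use the Sudakov--Fernique inequality in the following form \cite{Cha}. If two centered Gaussian vectors satisfy $\E(U_i-U_j)^2\le\E(U'_i-U'_j)^2$ for all $i,j$, then $\E\log\sum e^{U_i}\le\E\log\sum e^{U'_i}$.

For a finite set $T\subset S^n$, define $F^T_{n,\beta}$ like $F_{n,\beta}$, with $\mu$ replaced by the uniform measure on $T$ and $\sup X$ by $\max_TX$.

\begin{lemma}\label{lem:comp}
Let $\xi_1,\xi_2$ be polynomial covariances on $S^n$, let $\beta\in(0,\infty]$, and write $F=F_{n,\beta}$.
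\begin{enumerate}
\item[(i)] If $\xi_1(1)-\xi_1\le\xi_2(1)-\xi_2$ on $[-1,1]$, then $F(\xi_1)\le F(\xi_2)$. In particular, $F$ is nondecreasing in each $c_\ell$.
\item[(ii)] $F(\xi_1+\xi_2)\le F(\xi_1)+F(\xi_2)$.
\item[(iii)] If $\xi_1$ has degree at most $k$, and $T$ lies within geodesic distance $r$ of a point $o$, then
\[
F(\xi_1+\xi_2)\ge F(\xi_1)+F^T(\xi_2)-2kr\,F_{n,\infty}(\xi_1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat $\beta<\infty$ and then let $\beta\to\infty$. Part (i) is the Sudakov--Fernique inequality, after approximating $\mu$ by finite averages. Let $X^1,X^2$ be independent fields with covariances $\xi_1,\xi_2$, and put $U^i=\beta\sqrt nX^i$. Let $dO$ be the Haar probability measure on $O(n+1)$.

For (ii), replace $U^2$ by $U^2\circ O$, which does not change the law. By Jensen's inequality,
\[
\int\log\Big(\int e^{U^1+U^2\circ O}d\mu\Big)dO\le\log\int e^{U^1}d\mu+\log\int e^{U^2}d\mu .
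\]

For (iii), Bernstein's inequality on great circles shows that $U^1$ is Lipschitz with constant $k\max|U^1|$. Put $Z(O)=|T|^{-1}\sum_{x\in T}e^{U^2(Ox)}$. Then
\[
\int e^{U^1+U^2}d\mu=\int\frac1{|T|}\sum_{x\in T}e^{(U^1+U^2)(Ox)}dO\ge e^{-kr\max|U^1|}\int e^{U^1(Oo)}Z(O)\,dO .
\]
Take logarithms and apply Jensen's inequality for the probability measure proportional to $e^{U^1(Oo)}dO$. This measure is independent of $Z$, and $\E\log Z(O)=n\beta F^T(\xi_2)$ for every $O$. Finally, $X^1$ has zero average on the sphere, so $\E\max|X^1|\le2\E\max X^1$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:one}
Let $Y$ be an isotropic field of unit variance all of whose frequencies satisfy $h_\ell\le h$. Then, for $\eps\in(0,1)$,
\[
\E\max Y\le(1-\eps)^{-1}\sqrt{n\big(h+\log(81/\eps)\big)} .
\]
\end{lemma}

\begin{proof}
Let $\delta^2=\eps e^{-h}$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $S^n$ for the Euclidean distance. The balls of radius $\delta/2$ around its points are disjoint and lie in a spherical shell of width $\delta$. Hence
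\[
|\mathcal N|\le2(n+1)(1+2/\delta)^n\le(9/\delta)^n .
\]
Let $q_O(x)$ be the point of $O\mathcal N$ nearest to $x$, which is unique for almost every $O$. Set $\bar Y(x)=\int Y(q_O(x))\,dO$. Then
\[
\E\max\bar Y\le\int\E\max_{O\mathcal N}Y\,dO\le\sqrt{2\log|\mathcal N|}\le\sqrt{n\big(h+\log(81/\eps)\big)} .
\]
The law of $q_O(x)$ is invariant under the stabilizer of $x$, and the law of $x\cdot q_O(x)$ does not depend on $x$. By the Funk--Hecke formula, $\bar Y=\sum\kappa_\ell Y_\ell$ with $\kappa_\ell=\int G_\ell(x\cdot q_O(x))\,dO$. Moreover, $0\le1-\kappa_\ell\le p_\ell\delta^2/2\le\eps$. Lemma \ref{lem:comp}(i) gives $\E\max(Y-\bar Y)\le\eps\,\E\max Y$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}, upper bound]
Let $X^{(k)}$ be the sum of the $X_\ell$ with $b_{k-1}<h_\ell\le b_k$. Its variance is $V_k$. Put
\[
e_k=\frac{\E\langle X^{(k)}\rangle}{\sqrt n},\qquad z_k=\frac{e_k^2}{V_k},\qquad Z_j=\sum_{k\le j}z_k,\qquad Y^{(j)}=\sum_{k\le j}\frac{e_k}{V_k}X^{(k)} .
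\]
The isotropic field $Y^{(j)}$ has variance $Z_j$, and $\E\max Y^{(j)}\ge\E\langle Y^{(j)}\rangle=\sqrt nZ_j$. By Lemma \ref{lem:one},
\begin{equation}\label{eq:Z}
Z_j\le(1-\eps)^{-2}\big(b_j+\log(81/\eps)\big).
\end{equation}
For $\beta<\infty$, let $I$ be the relative entropy of the Gibbs measure with respect to $\mu$. Then $F_{n,\beta}=\sum e_k-\E I/(n\beta)$. By the variational formula for entropy and Jensen's inequality,
\[
\E I\ge\sqrt n\,\E\langle Y^{(m)}\rangle-\E\log\int e^{\sqrt nY^{(m)}}d\mu\ge nZ_m/2 .
\]
Since $2e_k\le y_kV_k+z_k/y_k$, we obtain for every $\beta\in(0,\infty]$
\[
2F_{n,\beta}\le2\sum_ke_k-\frac{Z_m}\beta\le\sum_ky_kV_k+\sum_k(a_k-1/\beta)_+z_k .
\]
The weights $(a_k-1/\beta)_+$ are nonincreasing and at most $\alpha$. Summation by parts, \eqref{eq:Z} and \eqref{eq:Gamma} now give
\[
F_{n,\beta}\le(1-\eps)^{-2}\big(\Gamma_\beta+\alpha\log(81/\eps)\big).
\]
Since $\eps$ is arbitrary, this is the required bound.
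\end{proof}

\subsection{The lower bound}

We need an estimate for the random energy model whose \emph{relative} error is uniform in the temperature.

\begin{lemma}\label{lem:rem}
Let $g_1,\dots,g_M$ be independent standard Gaussian variables. Put $v_c=\sqrt{2\log M}$ and $\psi(v)=\E\log\big(M^{-1}\sum e^{vg_i}\big)$. For $\eps\in(0,1)$ and $M\ge M_0(\eps)$,
\[
\psi(v)\ge(1-\eps)\int_0^v\min(v',v_c)\,dv'\qquad\text{for all }v\ge0 .
\]
\end{lemma}

\begin{proof}
It is classical that $\psi(\kappa v_c)/v_c^2\to\kappa^2/2$ as $M\to\infty$, for $\kappa\in[0,1]$; see \cite[Chapter 9]{Bo}. By convexity the derivatives converge for $\kappa\in(0,1)$. Thus $v_1:=(1-\eps/2)v_c$ satisfies $\psi'(v_1)\ge(1-\eps)v_c$ for large $M$.

Let $Z(v)=\sum e^{vg_i}$. Gaussian integration by parts gives $\psi'(v)/v=1-\E[Z(2v)/Z(v)^2]$. This is nonincreasing in $v$, because $\log Z$ is convex. Hence $\psi'(v)\ge(1-\eps)v$ for $v\le v_1$. By convexity, $\psi'(v)\ge(1-\eps)v_c$ for $v\ge v_1$.
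\end{proof}

The next proposition and Lemma \ref{lem:comp}(iii), with $\xi_1=0$, complete the proof of Theorem \ref{thm:high}. The localization to a small cap will be used in Section \ref{sec:main}.

\begin{proposition}\label{prop:low}
Let $\eps\in(0,1)$ and $r\in(0,1/2]$. For every $n\ge2$ and every polynomial covariance $\xi$ on $S^n$, there is a finite set $T$ in a cap of radius $r$ such that
\[
F^T_{n,\beta}(\xi)\ge(1-\eps)\Gamma_\beta-C(\eps,r)\,\alpha\qquad\text{for all }\beta\in(0,\infty].
\]
\end{proposition}

\begin{proof}
Choose an integer $R\ge2$ with $R^2\ge M_0(\eps)$ and $\log R\ge(1-\eps)\log(8R)$. Put
\[
r_j=\frac r2(8R)^{-j},\qquad s_j=1+\log\frac{3L}{r_{j+1}^2},
\]
so that $s_{j+1}-s_j=2\log(8R)$. Fix $J\ge1$ with $s_J\ge b_m$. All distances below are geodesic.

By comparing volumes, a cap of radius $r_j$ contains at least $(2/\pi)^{n-1}(8R/5)^n\ge R^n$ points at mutual distances at least $5r_{j+1}$. Starting from any point $o$, build a tree of depth $J$ in which each vertex of depth $j$ has $R^n$ such children in the cap of radius $r_j$ around it. Let $T$ be the set of leaves. The leaves below a vertex of depth $j$ are within $2r_j$ of it. Thus $T$ is within $r$ of $o$.

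Let $x,y$ be distinct leaves whose last common ancestor has depth $j$. Their distance lies in $[r_{j+1},1]$, so $t=1-x\cdot y\in[r_{j+1}^2/3,1]$. If $h_\ell>s_j$, then $p_\ell t\ge L$ and $d_\ell(t)\ge1-\eps$. Therefore
\begin{equation}\label{eq:incr}
\tfrac12\E(X(x)-X(y))^2\ge(1-\eps)\big(\xi(1)-A(s_j)\big)\ge\sum_{i=j}^{J-1}u_i,
\qquad u_i:=(1-\eps)\int_{s_i}^{s_{i+1}}a^2 .
\end{equation}
Attach independent $N(0,u_i)$ variables to the edges between depths $i$ and $i+1$, and sum them along the path to each leaf. By \eqref{eq:incr} and the Sudakov--Fernique inequality, $F^T_{n,\beta}(\xi)$ is at least the free energy of this tree field.

Let $\beta<\infty$. At each vertex, apply Jensen's inequality with the Gibbs weights of the outgoing edges. These weights are independent of the subtrees below them, so induction on the depth gives
\[
F^T_{n,\beta}(\xi)\ge\frac1{n\beta}\sum_{i<J}\psi\big(\beta\sqrt{nu_i}\big),\qquad M=R^n .
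\]
Put $w=2\log R$, so that $v_c^2=nw$ and $w\ge(1-\eps)(s_{i+1}-s_i)$. By Lemma \ref{lem:rem} and \eqref{eq:f},
\[
\frac{\psi(\beta\sqrt{nu_i})}{n\beta}\ge(1-\eps)\inf_{0<y\le\beta}\frac12\Big(yu_i+\frac wy-\frac w\beta\Big)\ge(1-\eps)^2\int_{s_i}^{s_{i+1}}f_\beta(a(h))\,dh .
\]
Summing gives $F^T_{n,\beta}(\xi)\ge(1-\eps)^2(\Gamma_\beta-s_0\alpha)$, where $s_0$ depends only on $\eps$ and $r$. The set $T$ does not depend on $\beta$, so we may let $\beta\to\infty$. Finally, replace $\eps$ by $\eps/2$.
\end{proof}

\section{The Crisanti--Sommers functional}\label{sec:func}

\subsection{Elementary properties}

We pass to the variable $t=1-u$. Put $D(t)=\xi(1)-\xi(1-t)$, and let $\pi$ be the image of $\rho$, a measure on $(0,1]$. For $t>0$, put
\[
\phi(t):=\Delta+\int\min(t,r)\,\pi(dr).
\]
Then $\phi(t)=\nu((1-t,1])$ for $t\le1$. This identifies $\cK_\beta$ with the set of nonnegative, nondecreasing, concave functions $\phi$ on $(0,1]$, extended as constants beyond $1$, such that $\phi(t)\le\beta t$. Write
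\[
[D,\phi]:=\Delta D'(0)+\int D\,d\pi,
\qquad
P^\tau_\beta(D):=\inf_{\phi\in\cK_\beta}\frac12\bigg([D,\phi]+\int_0^\tau\Big(\frac1{\phi(t)}-\frac1{\beta t}\Big)dt\bigg)
\]
for $\tau\in(0,1]$, and set $P_\beta=P_\beta^1$. Thus $\cP_\beta(\xi)=P_\beta(D)$. Both terms in the infimum are nonnegative when $D\ge0$. The functional $P_\beta$ is monotone in $D$, and $P_\beta(\kappa D)\le\kappa P_\beta(D)$ for $\kappa\ge1$. We also have
\begin{equation}\label{eq:Lambda}
[\Lambda_p,\phi]=p\,\phi(1/p),\qquad p>0 .
\end{equation}

Call $D$ \emph{regular} if it is concave and nondecreasing on $[0,1]$, with $D(0)=0$ and $D'(0)<\infty$. In that case $D(t)=\int\min(t,r)\,\chi(dr)$ for a measure $\chi$ on $(0,1]$ of mass $D'(0)$, and
\begin{equation}\label{eq:dual}
[D,\phi]=\int\phi\,d\chi .
\end{equation}

\begin{lemma}\label{lem:add}
Let $D_1$ be regular.
\begin{enumerate}
\item[(i)] If $D_2$ is regular, then $P_\beta(D_1+D_2)\le P_\beta(D_1)+P_\beta(D_2)$.
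\item[(ii)] If $D_2$ is a finite nonnegative combination of kernels and $\tau\in(0,1]$, then
\[
P_\beta(D_1+D_2)\ge P_\beta(D_1)+P_\beta^\tau(D_2)-\sqrt{\tau D_1'(0)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), given $\phi_1,\phi_2\in\cK_\beta$, take $\phi=\min(\phi_1,\phi_2)$. By \eqref{eq:dual}, $[D_i,\phi]\le[D_i,\phi_i]$. The integrand $1/\phi-1/(\beta t)$ is the maximum of two nonnegative integrands, so it is at most their sum.

For (ii), given $\phi\in\cK_\beta$ and $\delta>0$, define $\phi_\delta\in\cK_\beta$ on $(0,1]$ by
\begin{equation}\label{eq:phidelta}
\phi_\delta(t)=\min\big(\beta t,\phi(t)+\delta\big).
\end{equation}
Then $\phi\le\phi_\delta\le\phi+\delta$ and $1/\phi_\delta-1/(\beta t)\le1/\delta$. By \eqref{eq:dual},
\[
2P_\beta(D_1)\le[D_1,\phi]+\delta D_1'(0)+\frac\tau\delta+\int_\tau^1\Big(\frac1\phi-\frac1{\beta t}\Big)dt .
\]
Add $2P^\tau_\beta(D_2)\le[D_2,\phi]+\int_0^\tau(1/\phi-1/(\beta t))\,dt$, and optimize over $\phi$ and $\delta$.
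\end{proof}

\begin{lemma}\label{lem:compact}
Let $D=\sum_{\ell\ge1}c_\ell d_\ell\ne0$, where the $d_\ell$ are arbitrary kernels, $c_\ell\ge0$ and $\sum c_\ell<\infty$. Let $D_k=\sum_{\ell\le k}c_\ell d_\ell$. Then $P_\beta(D_k)\uparrow P_\beta(D)$. If $P_\beta(D)<\infty$, the infimum defining it is attained.
\end{lemma}

\begin{proof}
Encode $\phi$ by the measure $\mathfrak m(dr)=\Delta\delta_0+r\,\pi(dr)$ on $[0,1]$. Then
\[
\phi(t)=\int\min(1,t/r)\,\mathfrak m(dr),\qquad [d_\ell,\phi]=\int\frac{d_\ell(r)}r\,\mathfrak m(dr).
\]
Both integrands extend continuously to $r=0$, and $d_\ell(r)/r\ge1/20$.

Suppose that $P:=\lim P_\beta(D_k)$ is finite, and choose $1/k$-minimizers $\phi_k$ for $D_k$. The masses of the corresponding measures are bounded, so a subsequence converges weakly. Along it, $\phi_k$ converges pointwise to some $\phi\in\cK_\beta$, and $[D_j,\phi_k]\to[D_j,\phi]$ for each $j$. By Fatou's lemma, the functional for $D_j$ is at most $P$ at $\phi$. By monotone convergence, so is the functional for $D$.
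\end{proof}

\subsection{Comparison with the profile}

\begin{proposition}\label{prop:func}
Let $D=\sum c_\ell d_\ell$ be a finite nonnegative combination of arbitrary kernels of degrees $p_\ell$. For $\eps\in(0,1)$, $\tau\in(0,1]$ and $\beta\in(0,\infty]$,
\[
(1-\eps)\Gamma_\beta-C(\eps,\tau)\,\alpha\le P^\tau_\beta(D)\le P_\beta(D)\le(1+\eps)\Gamma_\beta+C(\eps)\,\alpha .
\]
\end{proposition}

\begin{proof}
We may assume $\alpha>0$. For the lower bound, fix a nonzero $\phi\in\cK_\beta$. Put $t(h)=20Le^{1-h}$ and $y(h)=\phi(t(h))/t(h)$. The function $y$ is nondecreasing and at most $\beta$. By \eqref{eq:sandwich} and \eqref{eq:Lambda},
\[
[D,\phi]\ge(1-\eps)\int y\,dA\ge(1-\eps)\int y\,d\hat A=(1-\eps)\int_0^\infty ya^2\,dh .
\]
The second inequality holds because $A\le\hat A$ and the two measures have the same mass. With $h_\tau=1+\log(20L/\tau)$, we also have
\[
\int_0^\tau\Big(\frac1\phi-\frac1{\beta t}\Big)dt=\int_{h_\tau}^\infty\Big(\frac1y-\frac1\beta\Big)dh .
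\]
By \eqref{eq:f}, $P^\tau_\beta(D)\ge(1-\eps)\int_{h_\tau}^\infty f_\beta(a)\ge(1-\eps)\Gamma_\beta-h_\tau\alpha$.

For the upper bound, the difficulty is that a kernel may exceed $1$ near the scale $1/p$. We therefore use a slowly varying trial function, for which $\pi$ gives little mass to any one scale. Choose $\eta\in(0,1)$ such that $(1-\eta)^{-1}\le1+\eps$ and $1-L^{-\eta}\le\eps$. For $h\ge0$, set
\[
\tilde a(h)=\int_0^\infty a\big((h-s)_+\big)\,\eta e^{-\eta s}\,ds,\qquad y(h)=\min\big(\beta,1/\tilde a(h)\big).
\]
The function $\tilde a$ is continuous, positive and nonincreasing. It satisfies
\[
\tilde a\ge a,\qquad \tilde a(0)=\alpha,\qquad \int_0^\infty(\tilde a-a)=\frac\alpha\eta,\qquad \tilde a(h+s)\ge e^{-\eta s}\tilde a(h)\quad(s\ge0).
\]
Hence $y$ is nondecreasing, $y(h+s)\le e^{\eta s}y(h)$, and $y\le y_k$ on $(b_{k-1},b_k]$.

Take $\phi(t)=\int_0^ty(1-\log r)\,dr$ for $t\le1$. Then $\phi\in\cK_\beta$, $\Delta=0$, and $\pi([t,1])=y(1-\log t)$. Since $\phi(t)\ge t\,y(1-\log t)$,
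\begin{equation}\label{eq:second}
\int_0^1\Big(\frac1\phi-\frac1{\beta t}\Big)dt\le\int_0^\infty(\tilde a-1/\beta)_+\le\sum_k(a_k-1/\beta)_+(b_k-b_{k-1})+\frac\alpha\eta .
\end{equation}
The slow growth of $y$ gives $p_\ell\phi(1/p_\ell)\le(1+\eps)y(h_\ell)$. It also gives $\pi([1/p_\ell,L/p_\ell))\le\eps\,y(h_\ell)$ when $p_\ell\ge L$. For $p_\ell<L$ this mass is at most $y(h_\ell)$, and by \eqref{eq:alpha},
\[
\sum_{p_\ell<L}c_\ell\,y(h_\ell)\le A(1+\log L)\,\frac{eL}\alpha\le eL(1+\log L)\,\alpha .
\]
Using \eqref{eq:sandwich} and \eqref{eq:Lambda}, we conclude that
\[
[D,\phi]\le(1+4\eps)\sum_\ell c_\ell\,y(h_\ell)+C(\eps)\alpha\le(1+4\eps)\sum_ky_kV_k+C(\eps)\alpha .
\]
Add \eqref{eq:second}, use \eqref{eq:Gamma}, and replace $\eps$ by $\eps/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and its consequences}\label{sec:main}

\subsection{Bounded degrees}

We recall the classical formula. A linear term in the mixture is equivalent to an external field, by rotation invariance.

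\begin{theorem}[\cite{Ta06,Che,CSe,JT}; see also \cite{HS}]\label{thm:classical}
Let $\zeta(u)=\sum_{\ell=1}^kc_\ell u^\ell$ with $c_\ell\ge0$. Then $F_{n,\beta}(\zeta)\to\cP_\beta(\zeta)$ as $n\to\infty$, for every $\beta\in(0,\infty]$. Moreover, $\cP_\beta(\zeta)\to\cP_\infty(\zeta)$ as $\beta\to\infty$.
\end{theorem}

In the references, the infimum is restricted to $\gamma=\beta$ near $1$ if $\beta<\infty$, and to $\Delta>0$ if $\beta=\infty$. This does not change its value. Indeed, the function \eqref{eq:phidelta} is of that form, and it increases the functional by at most $\delta\zeta'(1)/2$.

\begin{lemma}\label{lem:bounded}
Fix $k$. As $n\to\infty$,
\[
F_{n,\beta}\Big(\sum_{\ell=1}^kc_\ell G_\ell\Big)-\cP_\beta\Big(\sum_{\ell=1}^kc_\ell u^\ell\Big)\longrightarrow0,
\]
uniformly over $\beta\in(0,\infty]$ and over $c_\ell\ge0$ with $\sum c_\ell\le1$.
\end{lemma}

\begin{proof}
Suppose that for two polynomial covariances the functions $\xi(1)-\xi(u)$ differ by at most $\eta(1-u)$ on $[-1,1]$. By Lemma \ref{lem:comp}(i),(ii), their free energies differ by at most $F_{n,\infty}(\eta u)\le\sqrt{2\eta}$.

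The three-term recurrence shows that $G_\ell(u)\to u^\ell$ coefficientwise as $n\to\infty$. Since $G_\ell(1)=1$,
\begin{equation}\label{eq:conv}
|G_\ell(u)-u^\ell|\le o(1)(1-u),\qquad u\in[-1,1],\ \ell\le k .
\end{equation}
So we may replace $G_\ell$ by $u^\ell$. The same observation shows that $F_{n,\beta}(\sum c_\ell u^\ell)$ is equicontinuous in $(c_\ell)$, uniformly in $n$ and $\beta$. Hence so is its limit, and we may fix $(c_\ell)$.

The functions $\beta\mapsto F_{n,\beta}$ are nondecreasing and lie between $0$ and $\beta/2$. Their limit is continuous on $(0,\infty)$ by convexity of $\beta F_{n,\beta}$, and at $\infty$ by Theorem \ref{thm:classical}. Monotone functions that converge pointwise to a continuous function on $[0,\infty]$ converge uniformly.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $D=\sum c_\ell d_\ell$. For the first assertion take $d_\ell(t)=1-G_\ell(1-t)$, and for the second take $d_\ell(t)=1-(1-t)^{p_\ell}$. We treat both choices together.

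Truncate the series \eqref{eq:sch} at a degree tending to infinity. Then $P_\beta(D)$ is the limit of its truncations, by Lemma \ref{lem:compact}. So is $F_{n,\beta}(\xi)$. For $\beta=\infty$ this follows by considering finite sets. For $\beta<\infty$, Jensen's inequality shows that an independent tail of variance $v$ adds between $0$ and $\beta v/2$. We may therefore assume that $\xi$ is a polynomial. Replacing $(\xi,\beta)$ by $(\xi/\sigma^2,\sigma\beta)$ divides every term of \eqref{eq:main} by $\sigma$, so we may also assume $\xi(1)=1$.

Suppose that the theorem fails for some $\eps$. Then there are $n_i,\beta_i,\xi_i$ such that $F_i:=F_{n_i,\beta_i}(\xi_i)$ and $P_i:=P_{\beta_i}(D_i)$ satisfy
\begin{equation}\label{eq:contra}
|F_i-P_i|>\eps P_i+i/\sqrt{n_i}.
\end{equation}
After passing to a subsequence, one of the following three cases holds. We often omit the index $i$.

\medskip\noindent\textbf{Case I: $n_i$ is bounded.} By \eqref{eq:alpha}, $\alpha\le1$. Theorem \ref{thm:high} and Proposition \ref{prop:func} give $|F_i-P_i|\le\eps P_i+C(\eps)$. This contradicts \eqref{eq:contra}.

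\medskip\noindent\textbf{Case II: $n_i\to\infty$ and $\beta_i\ge\beta_0>0$.} First, $P_i$ is bounded away from zero. Indeed, $D(t)\ge t/20$, so $[D,\phi]\ge\phi(1)/20$. If instead $\phi(1)\le\beta_0/4$, then $\int_{1/2}^1(1/\phi-1/(\beta t))\,dt\ge1/\beta_0$.

Use the superscripts $\le k$ and $>k$ for the parts of $\xi$ and $D$ with $\ell\le k$ and $\ell>k$. Let $\Gamma(k)$ be the value of $\Gamma_\beta$ for $\xi^{>k}$. Since $p_\ell\ge\ell$, the corresponding $\alpha$ is at most $(\log k)^{-1/2}$. Put
\[
B_k(t)=\sum_{\ell\le k}c_\ell\big(1-(1-t)^\ell\big),\qquad\Pi(k)=P_\beta(B_k).
\]
The function $B_k$ is regular, with $B_k'(0)\le k$. For fixed $k$ we have $D^{\le k}=(1+o(1))B_k$ uniformly on $[0,1]$, by \eqref{eq:conv} or because $p_\ell\to\ell$.

Fix $\eta\in(0,1/2)$, and let $\Phi$ denote either $F_i$ or $P_i$. We claim that there are $k_0(\eta)$ and $k^+(k,\eta)>k$ such that, for each fixed $k\ge k_0(\eta)$ and all large $i$,
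\begin{equation}\label{eq:two}
(1-\eta)\big(\Pi(k)+\Gamma(k^+)\big)-\eta\le\Phi\le(1+\eta)\big(\Pi(k)+\Gamma(k)\big)+\eta .
\end{equation}

For the upper bound, Lemmas \ref{lem:comp}(ii) and \ref{lem:bounded} give
\[
F_i\le\Pi(k)+F_{n,\beta}(\xi^{>k})+o(1).
\]
By Lemma \ref{lem:geg}, $d_\ell\le(1+o(1))\Lambda_{p_\ell}$ uniformly in $\ell$; for the second choice of $d_\ell$ this is immediate. Lemma \ref{lem:add}(i) then gives
\[
P_i\le(1+o(1))\Big(\Pi(k)+P_\beta\Big(\sum_{\ell>k}c_\ell\Lambda_{p_\ell}\Big)\Big).
\]
By Theorem \ref{thm:high} and Proposition \ref{prop:func}, the high-frequency term in each display is at most $(1+\eta/2)\Gamma(k)+C(\eta)(\log k)^{-1/2}$. This proves the upper bound once $k_0$ is large.

For the lower bound, Lemma \ref{lem:one} and $p_\ell\le\ell^2$ give $F_{n,\infty}(\xi^{\le k})\le C_k$. Choose $r\in(0,1/2]$ and $\tau\in(0,1]$ with $2krC_k\le\eta/4$ and $\sqrt{\tau k}\le\eta/4$. For $k^+>k$, let $T$ be the set given by Proposition \ref{prop:low} for $\xi^{>k^+}$, with parameters $\eta/2$ and $r$. Discard the degrees in $(k,k^+]$ by monotonicity. Lemmas \ref{lem:comp}(iii), \ref{lem:bounded} and \ref{lem:add}(ii) give
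\begin{align*}
F_i&\ge\Pi(k)+F^T_{n,\beta}(\xi^{>k^+})-\eta/4-o(1),\\
P_i&\ge(1-o(1))\big(\Pi(k)+P^\tau_\beta(D^{>k^+})\big)-\eta/4 .
\end{align*}
By Propositions \ref{prop:low} and \ref{prop:func}, each high-frequency term is at least
\[
(1-\eta/2)\Gamma(k^+)-C(\eta,k)(\log k^+)^{-1/2}.
\]
Taking $k^+$ large proves \eqref{eq:two}.

Now define $k_{j+1}=k^+(k_j,\eta)$ for $0\le j<J:=\lceil1/\eta\rceil$. These numbers do not depend on $i$. By Proposition \ref{prop:func} and monotonicity, $\Gamma(k_0)\le2P_i+C$ with $C$ absolute. Since $\Gamma\ge0$, telescoping gives, for each $i$, an index $j<J$ such that
\[
\Gamma(k_j)-\Gamma(k_{j+1})\le\eta(2P_i+C).
\]
For large $i$, \eqref{eq:two} holds for all of $k_0,\dots,k_{J-1}$. Applying it at $k_j$ to both $F_i$ and $P_i$ gives $|F_i-P_i|\le C'\eta(P_i+1)$, with $C'$ absolute. Since $P_i$ is bounded away from zero and $\eta$ is arbitrary, this contradicts \eqref{eq:contra}.

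\medskip\noindent\textbf{Case III: $n_i\to\infty$ and $\beta_i\to0$.} Jensen's inequality and the trial function $\phi(t)=\beta t$ give
\[
0\le F_i\le\beta/2,\qquad0\le P_i\le\beta D(1)/2\le\beta .
\]
Thus \eqref{eq:contra} forces $\beta\sqrt n\to\infty$. We show that $F_i/\beta$ and $P_i/\beta$ both tend to $1/2$, which is again a contradiction.

Fix $\delta\in(0,1/4)$. For large $i$,
\[
|\xi(u)|\le2\delta\quad\text{for }|u|\le\delta,\qquad |D(t)-1|\le2\delta\quad\text{for }t\in[1-\delta,1].
\]
To see this, use \eqref{eq:K} and parity for degrees above a constant depending on $\delta$. For the other degrees use \eqref{eq:conv}, or $u^{p_\ell}\le u$ for the second choice of $d_\ell$.

It follows that $P_i\le(1+2\delta)\beta/2$. Let $\phi\in\cK_\beta$. If $\pi([1-\delta,1])\ge(1-\delta)\beta$, then $[D,\phi]\ge(1-3\delta)\beta$. Otherwise $\phi(t)\le\beta t-\beta\delta^2/2$ on $[1-\delta/2,1]$, and
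\[
\int_0^1\Big(\frac1\phi-\frac1{\beta t}\Big)dt\ge\frac{\delta^3}{4\beta}\ge\beta
\]
for large $i$. Hence $P_i/\beta\to1/2$.

Let $Z=\int e^{\beta\sqrt nX}d\mu$. By concentration of measure on the sphere, for large $i$,
\[
\frac{\E Z^2}{(\E Z)^2}=\iint e^{n\beta^2\xi(x\cdot y)}d\mu\,d\mu\le e^{2\delta n\beta^2}+2e^{n\beta^2-n\delta^2/2}\le3e^{2\delta n\beta^2}.
\]
The Paley--Zygmund inequality gives $\mathbb P(Z\ge\E Z/2)\ge e^{-2\delta n\beta^2}/12$. Gaussian concentration gives $\mathbb P(\log Z\ge\E\log Z+v)\le e^{-v^2/(2n\beta^2)}$ for $v\ge0$. Together they yield
\[
\E\log Z\ge\frac{n\beta^2}2-\log2-\beta\sqrt n\,\big(4\delta n\beta^2+2\log12\big)^{1/2}.
\]
Since $n\beta^2\to\infty$, we get $F_i/\beta\ge1/2-2\sqrt\delta-o(1)$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\subsection{Consequences}\label{sec:cons}

\begin{proof}[Proof of Corollary \ref{cor:DF}]
The assertion on finiteness is immediate from \eqref{eq:main}. If $\E\sup X/\sqrt{\xi(1)}\to\infty$, the upper bound in \eqref{eq:main} shows that $\cP_\infty(\xi)/\sqrt{\xi(1)/n}\to\infty$. The additive error is then negligible.

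If $n\to\infty$, remove the constant mode. Then $D(t)\ge\xi(1)t/20$, so
\[
\cP_\infty(\xi)\ge\inf_\phi\frac12\Big(\frac{\xi(1)\phi(1)}{20}+\frac1{\phi(1)}\Big)=\sqrt{\xi(1)/20}.
\]
The additive error is again negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
Write $P=\cP_\beta(\xi)$, which is finite. A minimizer exists by Lemma \ref{lem:compact}. Put $e_\ell=\E\langle X_\ell\rangle/\sqrt n$ and $m_\ell=c_\ell\cL(G_\ell,\nu_P)\ge0$. Let $\varsigma_\ell\in\{-1,1\}$ be the sign of $e_\ell-m_\ell$. For $\kappa\in(0,1)$, the field $X+\kappa\sum\varsigma_\ell X_\ell$ has covariance $\xi_\kappa=\sum(1+\kappa\varsigma_\ell)^2c_\ell G_\ell$. By convexity,
\[
F_{n,\beta}(\xi_\kappa)\ge F_{n,\beta}(\xi)+\kappa\sum\varsigma_\ell e_\ell .
\]
Using $\nu_P$ as a trial measure and $\sum m_\ell\le2P$, we get
\[
\cP_\beta(\xi_\kappa)\le P+\kappa\sum\varsigma_\ell m_\ell+\kappa^2P\le4P .
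\]
Apply Theorem \ref{thm:main} to $\xi$ and $\xi_\kappa$ with relative error $\kappa^2$. This gives
\[
\kappa\sum|e_\ell-m_\ell|\le6\kappa^2P+3C(\kappa^2)\sqrt{\xi(1)/n},
\]
and it remains to take $\kappa=\eps/6$.

If $\beta<\infty$, then $\rho_P$ has mass $\beta$, since otherwise the integral in $\cQ_\beta$ diverges. Thus $m_\ell=\beta c_\ell(1-\int G_\ell\,d\mu_P)$. Gaussian integration by parts gives $e_\ell=\beta c_\ell(1-\E\langle G_\ell(x^1\cdot x^2)\rangle)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ps}]
Part (i) follows from the two forms of Theorem \ref{thm:main}, since $\cP_\infty(\zeta)\ge E_1=1$.

For (ii), Proposition \ref{prop:func} gives $E_s^2\sim\log s$. The claimed expression is $W(E_p^2,E_s^2)$, where
\[
W(a,b)=\max\big\{\sqrt\lambda\,v+\sqrt{1-\lambda}\,w:\ v^2\le a,\ v^2+w^2\le b\big\}.
\]
The function $W$ is monotone and homogeneous of degree $1/2$. It suffices to consider sequences along which $p\to\infty$ or $p$ is bounded.

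If $p\to\infty$, then $\Gamma_\infty=W(1+\log p,1+\log s)\to\infty$ and $\alpha\le1$. Proposition \ref{prop:func} gives $\cP_\infty(\zeta)\sim\Gamma_\infty\sim W(E_p^2,E_s^2)$.

If $p$ is bounded, then for fixed $\tau$, Lemma \ref{lem:add} and Proposition \ref{prop:func} give
\[
\sqrt\lambda E_p+(1-o(1))\sqrt{1-\lambda}\,E_s-\sqrt{\tau p}\le\cP_\infty(\zeta)\le\sqrt\lambda E_p+\sqrt{1-\lambda}\,E_s .
\]
The right-hand side is at least $1$ and is asymptotic to $W(E_p^2,E_s^2)$, because $E_p/E_s\to0$. Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:fbm}]
On $S^n$, the field $B$ has the same increments as the isotropic field with covariance $\xi(u)=2^{H-1}(1-(1-u)^H)$, which is a power series with nonnegative coefficients. Here $\xi(1)\le1$ and $D(t)=2^{H-1}t^H$. By Tonelli's theorem, \eqref{eq:dual} holds with
\[
\chi(dt)=g(t)\,dt+D'(1)\delta_1,\qquad g(t)=2^{H-1}H(1-H)t^{H-2}.
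\]
Let $t_0=(1-H)/(2-H)$ and $\bar g(t)=g(\min(t,t_0))$. Then $\chi([t_0,1])=D'(t_0)=(1-t_0)g(t_0)$. Since $g$ is decreasing and $\phi$ is nondecreasing, it follows that $[D,\phi]\ge\int_0^1\phi\,\bar g$. Equality holds if $\phi$ is constant on $[t_0,1]$.

Hence $\cP_\infty(\xi)\ge\int_0^1\sqrt{\bar g}$. The function $\phi=\bar g^{-1/2}$ is concave and nondecreasing, and it attains this value. Therefore
\[
\cP_\infty(\xi)^2=g(t_0)\Big(\frac{2t_0}H+1-t_0\Big)^2=\frac{g(t_0)}{H^2}=\frac{(2-H)^{2-H}}{H(2-2H)^{1-H}}\ge\frac1H .
\]
The additive error in Theorem \ref{thm:main} is thus negligible when $n/H\to\infty$.
\end{proof}

\end{document}
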